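\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newtheorem{defin}{Definition}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{cor}{Corollary}[section]

\def\Ki{\mathcal{K}_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\Nu{\mathcal{N}}
\def\Rc{\mathcal{R}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\mer{\hfill $\circ$}

\begin{document}

\title{A first-moment characterization of sample-path iISS for smooth systems with random impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For deterministic impulsive systems, integral input-to-state stability (iISS) in the strong sense amounts to two properties: global asymptotic stability under zero input (0-GAS) and uniformly bounded energy input-bounded state (UBEBS). This paper shows that the equivalence fails when the impulse times are random and the bounds are required along whole sample paths with high probability, and identifies the missing condition. We consider time-invariant, locally Lipschitz systems with nonanticipative inputs, impulse times that are Poisson or consist of independent bounded cycles, and possibly an input-free It\^o term. If the zero-input system is $C^2$, its linearization is almost surely exponentially stable and a controllability condition holds, then iISS is equivalent to 0-GAS, UBEBS and boundedness of the first moment of the linearization. The critical case is included, and no choice of gain moves the threshold. Without assumptions on the linearization, but with an input that acts in every direction at the origin, the missing condition is the existence of Lipschitz barrier functions for the zero-input system.
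\end{abstract}

\section{Introduction}

An impulsive system flows according to a differential equation and jumps at isolated instants. In networked control these instants are often random, because of channel access, jitter or packet losses \cite{anthes}. A Poisson sequence almost surely contains arbitrarily dense bursts and arbitrarily long gaps. An unstable flow that is stabilized by such impulses is therefore not uniformly stable along a typical realization, and its robustness has to be assessed in probability.

Integral input-to-state stability (iISS) \cite{sontag,heslib} expresses robustness to inputs of finite energy. It bounds the whole state trajectory by a decaying function of the initial state plus a function of the input energy, and it guarantees that the state converges to zero whenever that energy is finite. The functions used to measure the energy, called the gain, may be chosen to suit the system.

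Angeli, Sontag and Wang \cite{angson} proved that iISS is equivalent to global asymptotic stability under zero input (0-GAS) together with the uniformly bounded energy input-bounded state (UBEBS) property. This was extended to time-varying and switched systems \cite{haiman18} and to infinite dimensions \cite{manroj}. Haimovich, Mancilla-Aguilar and Cardone \cite{source} established it for impulsive systems with no bound on the frequency of the impulses, provided that stability is strong, i.e.\ that jumps contribute to the decay as elapsed time does. Their assumptions on the jump map were relaxed in \cite{haiman20a}, and the statement for weak stability is false \cite{haiman20b}. For systems with noise or random impulses, the results on ISS and iISS known to us give Lyapunov-type sufficient conditions, often for bounds that hold with high probability at each fixed time \cite{itonis,tanwu,cuijia,molnes}. Such bounds need not make trajectories converge.

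In this paper we characterize iISS for these systems when the bound is required along whole sample paths. The distinction between weak and strong stability then disappears, but a new obstruction arises. An input pulse of fixed amplitude and duration $\Delta$ has energy proportional to $\Delta$, whatever the gain. An almost surely stable system may amplify its effect to a fixed size with probability much larger than $\Delta$. A sparse train of pulses with finite energy then causes infinitely many excursions. Our main result, Theorem~\ref{thm:mean}, says exactly when this occurs. For smooth systems whose linearization $\Phi$ is almost surely exponentially stable, and under a controllability condition,
\begin{equation*}
 \text{iISS}=\text{0-GAS}+\text{UBEBS}+\text{boundedness of }\E\|\Phi\|.
\end{equation*}
Theorem~\ref{thm:bar} gives the third ingredient without reference to a linearization, for systems that are fully actuated at the origin. Both theorems include It\^o equations without impulses.

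The closest precedent is due to Berkolaiko and Rodkina \cite{berrod}. For positive scalar linear recursions, they related almost sure convergence under $p$-summable forcing to the $p$th moment of the multiplier, and gave divergent examples by a Borel--Cantelli argument. In that discrete-time setting the gain $s^p$ can be adapted to the moment available; this is impossible for pulses in continuous time. Power laws for excursion probabilities go back to Kesten \cite{kesten} and, for nonlinear diffusions, to the stability index of \cite{arnkha}. Those results need nondegeneracy assumptions on the noise. We make none, and we allow singular jumps and reducible linearizations, for which the moment growth rate alone does not decide iISS.

\textbf{Notation.} $|\cdot|$ is the Euclidean norm, $\|M\|$ the induced matrix norm, and $B_r$ the closed ball of radius $r$ about the origin. $\Ki$ and $\KL$ are the usual classes of comparison functions, $a\wedge b=\min\{a,b\}$, and $\one\{\cdot\}$ is an indicator. The letter $C$ denotes finite constants that may change from line to line.

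\section{Problem Statement}

\subsection{Systems with random impulses}

Consider
\begin{subequations}\label{eq:is}
\begin{align}
 dx(t)&=f(x(t),u(t))\,dt+h(x(t))\,dW(t), && t\notin\sigma,\\
 x(t)&=x(t^-)+g(x(t^-),u(t)), && t\in\sigma,
\end{align}
\end{subequations}
with $x(0)=x_0\in\R^n$ and $u(t)\in\R^m$. The maps $f,g,h$ are locally Lipschitz, with $f(0,0)=g(0,0)=0$ and $h(0)=0$. The process $W$ is a finite-dimensional Wiener process, and $h\equiv0$ is allowed. The impulse times $\sigma$ and the \emph{regeneration times} $0=s_0<s_1<\cdots$ are independent of $W$ and are of one of two types.
\begin{enumerate}
\item[(P)] $\sigma$ is a Poisson process of rate $\lambda\ge0$, and $s_k=k\ell$ for an arbitrarily chosen $\ell>0$.
\item[(R)] There are i.i.d.\ pairs $(\ell_k,\sigma_k)$, with $\ell_k>0$, $\sigma_k\subset(0,\ell_k]$ and $\ell_k+\#\sigma_k$ bounded by a constant, such that $s_k=\ell_1+\dots+\ell_k$ and $\sigma=\bigcup_{k}(s_{k-1}+\sigma_k)$.
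\end{enumerate}
We call $(s_{k-1},s_k]$ the $k$th cycle. We assume that $\vartheta:=\min(\sigma\cup\{s_1\})$ satisfies
\begin{equation}\label{eq:theta}
 \P(\vartheta\le t)\le Ct\quad\text{for all }t>0,
\end{equation}
which is automatic in case (P). Case (R) covers periodic impulses with independent losses, and renewal processes whose gaps are bounded and have a bounded density.

Let $(\F_t)$ be the augmented filtration generated by $W$ and by the impulse and regeneration times up to time $t$. An \emph{input} is a progressively measurable process $u$ with locally bounded paths. Each $x_0$ and $u$ determine a unique solution up to an explosion time, from which on we set $|x(t)|=\infty$. For any process $y$ we write
\begin{equation*}
 y^*_k:=\sup_{0\le t\le s_k}|y(t)|,\qquad y^*:=\sup_{t\ge0}|y(t)|.
\end{equation*}
We will often use \emph{regeneration}: if $\kappa$ is a stopping time of $(\F_{s_k})_k$, then, conditionally on $\F_{s_\kappa}$ and on $\kappa<\infty$, the process $x(s_\kappa+\cdot)$ is a solution of (\ref{eq:is}) with initial state $x(s_\kappa)$ and input $u(s_\kappa+\cdot)$.

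\subsection{Stability definitions}

A \emph{gain} is a pair $\rho_1,\rho_2\in\Ki$. As in \cite{source}, the energy of $w=(u,\sigma)$ up to time $t$ is
\begin{equation*}
 \|w\|_t:=\int_0^t\rho_1(|u(s)|)\,ds+\sum_{\tau\in\sigma\cap(0,t]}\rho_2(|u(\tau)|),
\end{equation*}
and $\|w\|:=\lim_{t\to\infty}\|w\|_t$.

\begin{defin}\label{def:stab}
System (\ref{eq:is}) is
\begin{enumerate}[a)]
\item 0-GAS if for every $\eta>0$ there is $\beta\in\KL$ such that, for $u=0$ and all $x_0$,
\begin{equation*}
 \P\big(|x(t)|\le\beta(|x_0|,t)\ \ \forall t\ge0\big)\ge1-\eta;
\end{equation*}
\item UBEBS if there is a gain for which, given $\eta>0$, there are $\alpha\in\Ki$ and $c\ge0$ such that, for all $x_0$ and $u$,
\begin{equation*}
 \P\big(\alpha(|x(t)|)\le|x_0|+\|w\|_t+c\ \ \forall t\ge0\big)\ge1-\eta;
\end{equation*}
\item iISS if there is a gain for which, given $\eta>0$, there are $\alpha\in\Ki$ and $\beta\in\KL$ such that, for all $x_0$ and $u$,
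\begin{equation*}
 \P\big(\alpha(|x(t)|)\le\beta(|x_0|,t)+\|w\|_t\ \ \forall t\ge0\big)\ge1-\eta;
\end{equation*}
\item bounded energy input-converging state (BEICS) if there is a gain for which $x(t)\to0$ a.s., for all $x_0$ and all $u$ with $\|w\|<\infty$ a.s.
\end{enumerate}
\end{defin}

\begin{remark}
Properties b)--d) persist when the gain is enlarged, and UBEBS excludes explosions. If $n_t$ is the number of impulses in $(0,t]$, then $\sup_{t>0}n_t/t<\infty$ a.s.\ by the law of large numbers. Replacing $\beta(|x_0|,t)$ by $\beta(|x_0|,t+n_t)$, as in the strong notions of \cite{source}, thus gives equivalent definitions.\mer
\end{remark}

\section{Characterization of iISS}

\subsection{Main results}

Let $z$ be the zero-input solution with $z(0)=\xi$. For $\eps>0$ and Borel $V:\R^n\to[0,1]$, define
\begin{equation*}
 P_\eps V(\xi):=\E\big[\one\{z_1^*>\eps\}+\one\{z_1^*\le\eps\}V(z(s_1))\big].
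\end{equation*}

\begin{defin}
An \emph{$\eps$-barrier} is a Lipschitz function $V:\R^n\to[0,1]$ with $V(0)=0$ and $P_\eps V\le V$. System (\ref{eq:is}) has \emph{Lipschitz barriers under zero input} (is 0-LB) if an $\eps$-barrier exists for every $\eps>0$.
\end{defin}

An $\eps$-barrier is also an $\eps'$-barrier for $\eps'>\eps$, so only small $\eps$ matter. Bounding exit probabilities by such supermartingale functions is classical \cite{kushner}. What matters here is the Lipschitz requirement, which includes the origin.

\begin{teo}\label{thm:bar}
Consider the following statements about (\ref{eq:is}).
\begin{enumerate}[i)]
\item It is iISS.
\item It is 0-GAS, UBEBS and BEICS.
\item It is 0-GAS, UBEBS and 0-LB.
\end{enumerate}
Then iii) $\Rightarrow$ i) $\Rightarrow$ ii). If $f(0,B_{\bar\mu})$ is a neighborhood of the origin for some $\bar\mu>0$, the three statements are equivalent.
\end{teo}

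For the main result we use the following assumptions.
\begin{enumerate}
\item[A1)] $f(\cdot,0)$, $g(\cdot,0)$ and $h$ are $C^2$ near the origin.
\end{enumerate}
Let $A$, $G$ and $H_i$ be the Jacobians at the origin of $f(\cdot,0)$, $g(\cdot,0)$ and the $i$th column of $h$. Define $\Phi$ by $\Phi(0)=I$ and
\begin{align*}
 d\Phi&=A\Phi\,dt+\textstyle\sum_iH_i\Phi\,dW_i, && t\notin\sigma,\\
 \Phi(t)&=(I+G)\Phi(t^-), && t\in\sigma.
\end{align*}
Then $\Phi_k:=\Phi(s_k)=M_k\cdots M_1$, where the transition matrices $M_k$ of the cycles are i.i.d. Let $\Rc$ be the smallest subspace that contains $f(0,\R^m)$ and satisfies $\Phi_1\Rc\subset\Rc$ a.s.
\begin{enumerate}
\item[A2)] $\limsup_{t\to\infty}t^{-1}\log\|\Phi(t)\|<0$ a.s.
\item[A3)] $\Rc=\R^n$ or, more generally, $\E\,\mathrm{dist}(\Phi_k\xi,\Rc)\to0$ for every $\xi\in\R^n$.
\end{enumerate}

\begin{teo}\label{thm:mean}
Let A1)--A3) hold. Then each of the statements i)--iii) of Theorem~\ref{thm:bar} is equivalent to
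\begin{enumerate}
\item[iv)] System (\ref{eq:is}) is 0-GAS and UBEBS, and
\begin{equation}\label{eq:mean}
 \sup_{k\ge0}\E\|\Phi_k\|<\infty.
\end{equation}
\end{enumerate}
If the system is 0-GAS and UBEBS but (\ref{eq:mean}) fails, then there is $\eps>0$ with the following property. For every gain and every $\delta>0$, some input with $\E\|w\|\le\delta$ makes the solution from $x_0=0$ satisfy $\limsup_{t\to\infty}|x(t)|\ge\eps$ a.s.
\end{teo}

The proofs occupy Sections~\ref{sec:inter} to~\ref{sec:pf2}.

\subsection{Intermediate results}\label{sec:inter}

For $R\ge1$, the \emph{$R$-truncated system} is obtained by replacing the state argument of $f,g,h$ by its projection onto $B_R$. Its solutions agree with those of (\ref{eq:is}) up to and including the first time at which $|x|\ge R$. Hence, for $\eps<1$, neither $P_\eps$ nor the events $\{x_k^*>\eps\}$ and $\{x^*>\eps\}$ are affected. We use the $1$-truncated system whenever we estimate these objects.

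The truncated zero-input maps are globally Lipschitz. Under A1), they differ from their linearizations by at most $C|\xi|^2$ for all $\xi$. There is also $\nu\in\Ki$, independent of $R$, such that the truncated maps satisfy
\begin{equation}\label{eq:nu}
 |f(\xi,\mu)-f(\xi,0)|+|g(\xi,\mu)-g(\xi,0)|\le C_R\,\nu(|\mu|).
\end{equation}
Indeed, take $\nu(s)=s(1+L(s))$, with $L$ continuous and increasing and $L(s)$ a Lipschitz constant of $f,g$ on $B_s\times B_s$.

The \emph{pulse} $(\mu,\Delta)$, where $\mu\in\R^m$ and $0\le\Delta\le1$, is the input equal to $\mu$ on $[0,\Delta\wedge\vartheta)$ and to zero afterwards. It vanishes at all impulse times, so its energy is at most $\Delta\rho_1(|\mu|)$.

The first two lemmas are proved in the Appendix.

\begin{lema}\label{lem:est}
Consider a truncated system and a gain with $\rho_1,\rho_2\ge\nu$. Let $z$ be the zero-input solution from $\xi$.
\begin{enumerate}[a)]
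\item $\E(z_1^*)^q\le C_q|\xi|^q$ for every $q\ge1$.
\item Every solution $x$ from $\xi$ has $\E(x-z)^*_k\le C_k\E\|w\|_{s_k}$.
\item Solutions $x,x'$ from $\xi,\xi'$ under the same bounded input satisfy $\E(x-x')^*_k\le C|\xi-\xi'|$, where $C$ depends on $k$ and on the bound.
\item Let $|\mu|\le\bar\mu$ and $b=f(0,\mu)$. Let $x$ be the solution from $\xi$ under the pulse $(\mu,\Delta)$, and let $y$ be the zero-input solution from $\xi+\Delta b$. There is a random variable $\Xi$ such that
\begin{gather*}
 |x(s_1)-y(s_1)|\le\Xi,\qquad y_1^*\le x_1^*+\Delta|b|+\Xi,\\
 \E\,\Xi\le C_{\bar\mu}\,\Delta\big(|\xi|+\sqrt\Delta\big).
\end{gather*}
\item Under A1), $\sup_{t\le s_1}\|\Phi(t)\|$ has moments of all orders and $\E|z(s_1)-\Phi_1\xi|^2\le C|\xi|^4$.
\end{enumerate}
\end{lema}

\begin{lema}\label{lem:epsdel}
Let (\ref{eq:is}) be 0-GAS, and UBEBS with a gain $\rho_1,\rho_2\ge\nu$. Suppose that for all $\eps,\eta>0$ there is $\delta>0$ such that
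\begin{equation}\label{eq:small}
 |x_0|\le\delta,\ \ \|w\|\le\delta\text{ a.s.}\quad\Rightarrow\quad\P(x^*>\eps)\le\eta.
\end{equation}
Then (\ref{eq:is}) is iISS with the same gain.
\end{lema}

In the deterministic setting, (\ref{eq:small}) follows from the other two hypotheses \cite[Lemma~III.3]{source}. This is the step that randomness breaks, and barriers restore it.

\begin{lema}\label{lem:bar}
Let $V$ be an $\eps$-barrier with $\eps<1/2$, and let $\rho_1,\rho_2\ge\nu$. There is $K$ such that, for all $x_0$ and $u$,
\begin{equation*}
 \P(x^*>2\eps)\le V(x_0)+K\E\|w\|.
\end{equation*}
\end{lema}
\begin{IEEEproof}
Let $L_V$ be a Lipschitz constant of $V$, let $z$ be the zero-input solution from $x_0$, and put
\begin{equation*}
 X_k:=\one\{x_k^*>2\eps\}+\one\{x_k^*\le2\eps\}V(x(s_k)).
\end{equation*}
If $z_1^*\le\eps$ and $x_1^*>2\eps$, then $(x-z)_1^*>\eps$. Therefore
\begin{multline*}
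 X_1\le\one\{z_1^*>\eps\}+\one\{z_1^*\le\eps\}V(z(s_1))\\+(L_V+1/\eps)(x-z)^*_1 .
\end{multline*}
By Lemma~\ref{lem:est}b), $\E X_1\le V(x_0)+K\E\|w\|_{s_1}$. Regeneration and induction give $\P(x_k^*>2\eps)\le\E X_k\le V(x_0)+K\E\|w\|_{s_k}$. Let $k\to\infty$.
\end{IEEEproof}

The next lemma shows that a bound linear in the energy cannot be avoided.

\begin{lema}\label{lem:dich}
Let (\ref{eq:is}) be 0-GAS and UBEBS. Fix any gain, $\eps\in(0,1)$ and $x_0=0$. Either there is $K$ such that
\begin{equation}\label{eq:lin}
 \P(x^*>\eps)\le K\E\|w\|\quad\text{for all inputs},
\end{equation}
or for every $\delta>0$ there is an input with $\E\|w\|\le\delta$ and $\limsup_{t\to\infty}|x(t)|\ge\eps$ a.s.
\end{lema}
\begin{IEEEproof}
Suppose that no $K$ exists. For each $j\ge1$ there are then an input $u_j$ and $k_j\ge1$ such that
\begin{equation*}
 \pi_j:=\P(x^*_{k_j}>\eps)>2^{j+1}\delta^{-1}\E\|w_j\|.
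\end{equation*}
We may take $u_j$ bounded. Indeed, $u_j\one\{|u_j|\le c\}$ has no more energy than $u_j$, and agrees with it on $[0,s_{k_j}]$ with probability tending to one as $c\to\infty$. By Lemma~\ref{lem:est}c), there is $d_j>0$ such that under $u_j$ we have $\P(x^*_{k_j}>\eps)\ge\pi_j/2$ for every initial state in $B_{d_j}$.

A \emph{trial of type $j$} consists of applying zero input until a regeneration time at which $|x|\le d_j$, and then applying the shifted input $u_j$ for $k_j$ cycles. Every trial ends a.s., by 0-GAS and the absence of explosions. Perform $\lceil1/\pi_j\rceil\le2/\pi_j$ trials of type $j$, successively for $j=1,2,\dots$. Each trial takes at least one cycle, so this defines an input, and $\E\|w\|\le\sum_j2^{-j}\delta=\delta$.

Given the past, $|x|$ exceeds $\eps$ during a trial of type $j$ with probability at least $\pi_j/2$. These probabilities add up to at least $1/2$ for each $j$. By the conditional Borel--Cantelli lemma, $|x|$ a.s.\ exceeds $\eps$ in infinitely many trials.
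\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:bar}}

iii) $\Rightarrow$ i). Enlarge the UBEBS gain so that $\rho_1,\rho_2\ge\nu$. Lemma~\ref{lem:bar} yields (\ref{eq:small}), and Lemma~\ref{lem:epsdel} applies.

i) $\Rightarrow$ ii). Taking $u=0$ gives 0-GAS. With $\psi(s)=\beta(s,0)+s$, the iISS bound gives $\psi^{-1}(\alpha(|x(t)|))\le|x_0|+\|w\|_t$, and hence UBEBS. If $\|w\|<\infty$ a.s., regeneration at $s_k$ shows that
\begin{equation*}
 \P\Big(\limsup_{t\to\infty}\alpha(|x(t)|)\le\|w\|-\|w\|_{s_k}\Big)\ge1-\eta .
\end{equation*}
These events decrease with $k$, so $\P(x(t)\to0)\ge1-\eta$. Since $\eta$ is arbitrary, BEICS follows.

ii) $\Rightarrow$ iii). Let $f(0,B_{\bar\mu})\supset B_c$ with $0<c\le1$, and use the BEICS gain. By Lemma~\ref{lem:dich}, a bound (\ref{eq:lin}) holds for every $\eps\in(0,1)$.

To each $v\in B_c$ associate a pulse with $\Delta=|v|/c$, $|\mu|\le\bar\mu$ and $\Delta f(0,\mu)=v$. This can be done measurably, because a continuous map on a compact set has a Borel right inverse. Fix $\eps\le c/4$ so small that, for these pulses, Lemma~\ref{lem:est}d) gives
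\begin{equation}\label{eq:half}
 \E\,\Xi\le|v|/2\quad\text{whenever }|\xi|\le\eps,\ |v|\le\eps.
\end{equation}
We construct a $3\eps$-barrier. Take $K$ from (\ref{eq:lin}) and let $\Lambda:=\max\{2/\eps,\,2K\rho_1(\bar\mu)/c\}$. Define $V_0:=0$ and
\begin{equation*}
 V_{k+1}(\xi):=\sup_{\zeta\in\R^n}\big[P_{3\eps}V_k(\zeta)-\Lambda|\zeta-\xi|\big].
\end{equation*}
The $V_k$ are $\Lambda$-Lipschitz, take values in $[0,1]$ and increase with $k$. Their limit $V$ is $\Lambda$-Lipschitz, and $P_{3\eps}V\le V$ by monotone convergence. It remains to show that $V(0)=0$.

We claim that for all $k$ and $\eta\in(0,1]$ there are inputs, depending measurably on the initial state $\xi$, for which
\begin{equation}\label{eq:pay}
 \P(x^*>\eps)-K\E\|w\|\ge V_k(\xi)-\eta .
\end{equation}
At $\xi=0$ the left-hand side is nonpositive by (\ref{eq:lin}), so the claim gives $V(0)=0$.

The zero input satisfies (\ref{eq:pay}) if $k=0$ or $|\xi|>\eps$. Assume the claim for $k$. For $|\xi|\le\eps$ choose $\zeta$ so that, with $v=\zeta-\xi$,
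\begin{equation*}
 P_{3\eps}V_k(\zeta)-\Lambda|v|\ge V_{k+1}(\xi)-\eta/2 .
\end{equation*}
For fixed $\zeta$ both sides are $\Lambda$-Lipschitz in $\xi$, so $\zeta$ can be taken to be a piecewise constant function of $\xi$. Also, $|v|\le2/\Lambda\le\eps$. In the first cycle apply the pulse associated with $v$. Afterwards apply zero if $x_1^*>\eps$, and otherwise the input given by the claim for $k$ and $\eta/2$. The left-hand side of (\ref{eq:pay}) is then at least $\E X-\eta/2-\Lambda|v|/2$, where
\begin{equation*}
 X:=\one\{x_1^*>\eps\}+\one\{x_1^*\le\eps\}V_k(x(s_1)).
\end{equation*}
Let $y$ be the zero-input solution from $\zeta$. If $x_1^*\le\eps$ and $y_1^*>3\eps$, then $\Xi>\eps\ge1/\Lambda$. In all cases, therefore,
\begin{equation*}
 \one\{y_1^*>3\eps\}+\one\{y_1^*\le3\eps\}V_k(y(s_1))\le X+\Lambda\Xi .
\end{equation*}
By (\ref{eq:half}), $\E X\ge P_{3\eps}V_k(\zeta)-\Lambda|v|/2$. This proves the claim for $k+1$.\hfill$\blacksquare$

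\subsection{Proof of Theorem~\ref{thm:mean}}\label{sec:pf2}

For $p>0$ define
\begin{equation*}
 Y_p:=\sum_{k\ge0}\E\|\Phi_k\|^p,\qquad Z_p(\xi):=\sum_{k\ge1}\E|\Phi_k\xi|^p .
\end{equation*}
By submultiplicativity, $Y_p<\infty$ if and only if $\E\|\Phi_k\|^p<1$ for some $k$. By Jensen's inequality and dominated convergence, the set of such $p$ is an open interval $(0,p_*)$, possibly empty or unbounded. Under A2), the Furstenberg--Kesten theorem \cite{furkes}, which states that $k^{-1}\log\|\Phi_k\|\to\inf_jj^{-1}\E\log\|\Phi_j\|$ a.s., gives $\E\log\|\Phi_k\|<0$ for some $k$. Since $(\E\|\Phi_k\|^p-1)/p\to\E\log\|\Phi_k\|$ as $p\downarrow0$, we then have $p_*>0$.

Call $N:\R^n\to\R_{\ge0}$ \emph{invariant} if $\E N(\Phi_1\xi)=N(\xi)$ for all $\xi$. If the zero set $\Nu$ of such a function is a subspace, then $\Phi_1\Nu\subset\Nu$ a.s. We write $\Phi_k|_\Nu$ for the restriction of $\Phi_k$ to $\Nu$.

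\begin{lema}\label{lem:semi}
Under A1), condition (\ref{eq:mean}) holds if and only if there are an invariant seminorm $N$, with kernel $\Nu$, and $k\ge1$ such that $\E\|\Phi_k|_\Nu\|<1$.
\end{lema}
\begin{IEEEproof}
Under (\ref{eq:mean}), the seminorms $N_j(\xi)=j^{-1}\sum_{k<j}\E|\Phi_k\xi|$ are bounded by $C|\xi|$, so a subsequence converges to a seminorm $N$. It is invariant because $\E N_j(\Phi_1\xi)-N_j(\xi)=(\E|\Phi_j\xi|-|\xi|)/j\to0$. For an orthonormal basis $\{v_i\}$ of $\Nu$ we have $\|\Phi_k|_\Nu\|\le\sum_i|\Phi_kv_i|$. The Ces\`aro means of $\E\|\Phi_k|_\Nu\|$ thus tend to zero along the subsequence, which provides $k$.

Conversely, write
\begin{equation}\label{eq:dec}
 \xi=\xi'+\xi'',\quad\xi'\in\Nu,\quad\xi''\perp\Nu,\quad|\xi''|\le CN(\xi).
\end{equation}
Then $\E|\Phi_k\xi|\le a|\xi|+CN(\xi)$ with $a<1$. By invariance, $\E|\Phi_{(i+1)k}\xi|\le a\E|\Phi_{ik}\xi|+CN(\xi)$ for all $i$, and (\ref{eq:mean}) follows.
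\end{IEEEproof}

An invariant seminorm leaves no margin to absorb nonlinear terms. We obtain one by subtracting a higher power of it.

\begin{lema}\label{lem:suff}
Under A1), A2) and (\ref{eq:mean}), system (\ref{eq:is}) is 0-LB.
\end{lema}
\begin{IEEEproof}
Take $N$, $\Nu$ and $k$ from Lemma~\ref{lem:semi}, and $q\in(1,2)$ such that $\E\|\Phi_k|_\Nu\|^q<1$. After replacing $k$ by a large multiple, we have
\begin{equation*}
 \E\|\Phi_k|_\Nu\|^q\le\tfrac14,\qquad\E N(\Phi_k\xi)^q\ge2N(\xi)^q\quad\forall\xi.
\end{equation*}
To see the second inequality, let $N(\xi)>0$ and $0<p<p_*\wedge1$. The variable $X=N(\Phi_k\xi)/N(\xi)$ has mean one, and $X\le C\|\Phi_k\|$ by (\ref{eq:dec}). Hence $\E X^p\to0$ as $k\to\infty$, uniformly in $\xi$. H\"older's inequality gives $1\le(\E X^p)^{q-1}(\E X^q)^{1-p}$, so $\E X^q\to\infty$ uniformly.

By (\ref{eq:dec}) again, $\E|\Phi_k\xi|^q\le\frac12|\xi|^q+N(\xi)^q/c$ for some $c>0$. Thus
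\begin{equation*}
 U_0(\xi):=N(\xi)-N(\xi)^q+c|\xi|^q
\end{equation*}
satisfies $\E U_0(\Phi_k\xi)\le U_0(\xi)-\frac c2|\xi|^q$. Consequently, $U(\xi):=\sum_{i=0}^{k-1}\E U_0(\Phi_i\xi)$ satisfies $U(0)=0$ and
\begin{gather*}
 \E U(\Phi_1\xi)\le U(\xi)-\tfrac c2|\xi|^q,\\
 |U(\xi)-U(\zeta)|\le C(1+|\xi|+|\zeta|)|\xi-\zeta| .
\end{gather*}
Moreover, $U(\xi)\ge kN(\xi)-CN(\xi)^q+c|\xi|^q\ge c|\xi|^q$ on $B_\eps$, for every sufficiently small $\eps\in(0,1)$. By Lemma~\ref{lem:est}a),e) and the Cauchy--Schwarz inequality, the zero-input solution from $\xi\in B_1$ satisfies
\begin{equation*}
 \E U(z(s_1))\le U(\xi)-\tfrac c2|\xi|^q+C|\xi|^2 .
\end{equation*}

For $0<a\le1\wedge c\eps^q$, let $V:=1\wedge(U/a)$ on $B_\eps$ and $V:=1$ elsewhere. This function is Lipschitz, and $P_\eps V\le V$ is trivial where $V=1$. If $V(\xi)<1$, then $|\xi|^q\le a/c$. On $\{z_1^*>\eps\}$ we have $1+|U(z(s_1))|\le C_\eps(z_1^*)^2$, so
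\begin{align*}
 aP_\eps V(\xi)&\le\E U(z(s_1))+C_\eps\E(z_1^*)^2\\
 &\le U(\xi)-\tfrac c2|\xi|^q+C_\eps|\xi|^2,
\end{align*}
with $C_\eps$ independent of $a$. Since $q<2$, the right-hand side is at most $U(\xi)=aV(\xi)$ when $a$ is small enough.
\end{IEEEproof}

The following converse is the central step. It turns a bound on excursion probabilities of the nonlinear system into a moment bound for the linear one. Its first step borrows Patterson's device \cite{patter} of normalizing a series near its critical exponent.

\begin{lema}\label{lem:nec}
Let A1)--A3) hold. Suppose that for all $\mu\in\R^m$ and $\eps\in(0,1)$ there is $K$ such that the solution from $x_0=0$ under the pulse $(\mu,\Delta)$ satisfies
\begin{equation}\label{eq:pulse}
 \P(x^*>\eps)\le K\Delta\quad\text{for all }\Delta\in(0,1].
\end{equation}
Then (\ref{eq:mean}) holds.
\end{lema}
\begin{IEEEproof}
If $Y_1<\infty$ there is nothing to prove, so let $p_*\le1$. Then $Y_{p_*}=\infty$, and $Y_p\to\infty$ as $p\uparrow p_*$ by Fatou's lemma.

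\emph{Step 1: an invariant function.} For $p<p_*$, the function $Z_p/Y_p$ is subadditive, even, homogeneous of degree $p$ and bounded by $|\xi|^p$. These functions are therefore equicontinuous for $p$ near $p_*$. Along some sequence $p_j\uparrow p_*$ they converge to a function $N$ that has the same properties with exponent $p_*$. For an orthonormal basis $\{v_i\}$ of $\R^n$ we have $\sum_iZ_p(v_i)\ge Y_p-1$, so $N\not\equiv0$. Dividing
\begin{equation*}
 Z_p(\xi)=\E|\Phi_1\xi|^p+\E Z_p(\Phi_1\xi)
\end{equation*}
by $Y_p$ and using dominated convergence shows that $N$ is invariant. Its zero set $\Nu$ is a subspace.

If $\Nu$ contained $f(0,\R^m)$, it would contain $\Rc$, and A3) would give
\begin{equation*}
 N(\xi)=\E N(\Phi_k\xi)\le\E\,\mathrm{dist}(\Phi_k\xi,\Rc)^{p_*}\to0
\end{equation*}
for every $\xi$. We can thus fix $\mu$ such that $b:=f(0,\mu)$ has $N(b)>0$. Put
\begin{equation*}
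 S:=\sup_{k\ge1}|\Phi_kb|,\qquad\theta:=\tfrac34p_*,
\end{equation*}
so that $Y_\theta<\infty$ and $3\theta/2>p_*$. Below, constants do not depend on $\Delta$ or on $p\in[\theta,p_*)$. Until $\eps$ is fixed, only $K$ and $C_\eps$ depend on it.

\emph{Step 2: comparison with the linearization.} Let $x$ be the solution from $0$ under the pulse $(\mu,\Delta)$. For $k\ge1$ put $x_k=x(s_k)$ and $y_k=\Delta\Phi_kb$, and let $r_1=x_1-y_1$ and $r_{k+1}=x_{k+1}-M_{k+1}x_k$. By Lemma~\ref{lem:est}d),e) and Jensen's inequality,
\begin{equation*}
 \E|r_1|^\theta\le C\Delta^{3\theta/2},\qquad\E\big[|r_{k+1}|^\theta\mid\F_{s_k}\big]\le C|x_k|^{2\theta}.
\end{equation*}
Let $\kappa$ be the first $k\ge1$ with $|x_k|>\eps$, and define
\begin{equation*}
 d_k:=\sum_{i=1}^{k}M_k\cdots M_{i+1}\,r_i\,\one\{i\le\kappa\}.
\end{equation*}
Then $d_k=x_k-y_k$ for $k\le\kappa$. Since $\theta<1$ and $M_k\cdots M_{i+1}$ is independent of $\F_{s_i}$, for every $l$ we have
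\begin{equation*}
 \sum_{k=1}^{l}\E|d_k|^\theta\le CY_\theta\Big(\Delta^{3\theta/2}+\sum_{k=1}^{l}\E\big[|x_k|^{2\theta}\one\{k<\kappa\}\big]\Big).
\end{equation*}
The right-hand side is finite. For $k<\kappa$ we have $|x_k|\le(\eps\wedge|y_k|)+(\eps\wedge|d_k|)$, and hence
\begin{equation*}
 |x_k|^{2\theta}\le2(\eps\wedge|y_k|)^{2\theta}+2\eps^\theta|d_k|^\theta .
\end{equation*}
For small $\eps$ the last term is absorbed by the left-hand side. Letting $l\to\infty$,
\begin{equation*}
 \sum_{k\ge1}\E|d_k|^\theta\le C\Delta^{3\theta/2}+C\sum_{k\ge1}\E(\eps\wedge|y_k|)^{2\theta}.
\end{equation*}
If $\Delta S>2\eps$, then $\kappa<\infty$ or $|d_k|>\eps$ for some $k$. Take $\Delta=\eps/R$ with $R\ge1$. By (\ref{eq:pulse}) and Markov's inequality,
\begin{multline}\label{eq:tail}
 \P(S>2R)\le\frac KR+\frac{C_\eps}{R^{3\theta/2}}\\+C\eps^\theta\sum_{k\ge1}\E\Big(1\wedge\frac{|\Phi_kb|}R\Big)^{2\theta}.
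\end{multline}

\emph{Step 3: the critical exponent is one.} For $a\ge0$ and $p<p_*$,
\begin{equation*}
 \int_0^\infty pR^{p-1}\Big(1\wedge\frac aR\Big)^{2\theta}dR=\frac{2\theta}{2\theta-p}\,a^p\le3a^p .
\end{equation*}
Multiplying (\ref{eq:tail}) by $pR^{p-1}$ and integrating over $R\ge1$ therefore gives
\begin{equation}\label{eq:mellin}
 \E S^p\le\frac{C_\eps}{1-p}+C\eps^\theta Z_p(b).
\end{equation}
For an inequality in the other direction, count the $k\ge1$ with $|\Phi_kb|\in[2^i,2^{i+1})$, where $i\in\mathbb Z$. By regeneration at the first of them, their expected number is at most
\begin{equation*}
 \P(S\ge2^i)\sum_{k\ge0}\P\big(\|\Phi_k\|>\tfrac12\big)\le2^\theta Y_\theta\,\P(S\ge2^i).
\end{equation*}
Hence $Z_p(b)\le C\sum_i2^{(i+1)p}\P(S\ge2^i)\le C\E S^p$. Since $Z_p(b)<\infty$, fixing $\eps$ small enough in (\ref{eq:mellin}) yields $Z_p(b)\le C/(1-p)$. Since $N(b)>0$, it follows that
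\begin{equation}\label{eq:pole}
 Y_{p_j}\le\frac C{1-p_j}\quad\text{for all large }j.
\end{equation}
But $Y_{p_j}\to\infty$, so $p_*=1$ and $N$ is an invariant seminorm.

\emph{Step 4: contraction on the kernel.} Put $X_k=\|\Phi_k|_\Nu\|$, and let $\{v_i\}$ now be an orthonormal basis of $\Nu$. By (\ref{eq:pole}),
\begin{equation}\label{eq:nopole}
 (1-p_j)\sum_{k\ge1}\E X_k^{p_j}\le C\sum_i\frac{Z_{p_j}(v_i)}{Y_{p_j}}\to0 .
\end{equation}
Suppose that $\E X_k\ge1$ for all $k\ge1$, and let $\chi=2+\E\|\Phi_1\|^2$. H\"older's inequality gives
\begin{equation*}
 1\le\E X_k^p\,(\E X_k^2)^{1-p}\le\chi^{k(1-p)}\E X_k^p .
\end{equation*}
The left-hand side of (\ref{eq:nopole}) is then at least $(1-p_j)/(\chi^{1-p_j}-1)$, which tends to $1/\log\chi>0$. This contradiction shows that $\E X_k<1$ for some $k\ge1$, and Lemma~\ref{lem:semi} gives (\ref{eq:mean}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mean}]
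Lemma~\ref{lem:suff} gives iv) $\Rightarrow$ iii), and Theorem~\ref{thm:bar} gives iii) $\Rightarrow$ i) $\Rightarrow$ ii). Under ii), Lemma~\ref{lem:dich} yields (\ref{eq:lin}) for the BEICS gain and every $\eps\in(0,1)$. Applied to pulses, this gives (\ref{eq:pulse}), so iv) follows from Lemma~\ref{lem:nec}.

If (\ref{eq:mean}) fails, then (\ref{eq:pulse}) fails for some $\mu$ and $\eps$. For this $\eps$, (\ref{eq:lin}) fails for every gain, and Lemma~\ref{lem:dich} gives the last assertion.
\end{IEEEproof}

\subsection{Particular cases and an example}

\begin{cor}
Let $f$, $g$ and $h$ be linear and let A2) and A3) hold. Then (\ref{eq:is}) is iISS if and only if (\ref{eq:mean}) holds. In that case $\rho_1(s)=\rho_2(s)=s$ is an iISS gain.
\end{cor}
\begin{IEEEproof}
Necessity is contained in Theorem~\ref{thm:mean}. For sufficiency, A2) gives 0-GAS, and (\ref{eq:nu}) holds with $\nu(s)=s$. Lemmas~\ref{lem:suff} and~\ref{lem:bar} and scaling give
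\begin{equation*}
 \P(x^*>R)\le C(|x_0|+\E\|w\|)/R\quad\text{for all }R>0,
\end{equation*}
which implies (\ref{eq:small}). For each $j\ge1$ with $2^j\ge|x_0|$, apply this bound with $R=2C4^j/\eta$ to the input $u(t)\one\{\|w\|_t\le2^j\}$. With probability at least $1-\eta$, we obtain $|x(t)|\le(8C/\eta)(|x_0|+\|w\|_t+1)^2$ for all $t$. Thus UBEBS holds and Lemma~\ref{lem:epsdel} applies.
\end{IEEEproof}

\begin{cor}\label{cor:poi}
In case (P), let A1) and A2) hold and put $\bar A=A+\lambda G$. Suppose that no proper $\bar A$-invariant subspace contains $f(0,\R^m)$. Then (\ref{eq:is}) is iISS if and only if it is 0-GAS and UBEBS and $\sup_{t\ge0}\E\|\Phi(t)\|<\infty$. The last condition requires $e^{\bar At}$ to be bounded on $t\ge0$, and is equivalent to this if $\Phi(t)$ always has nonnegative entries.
\end{cor}
\begin{IEEEproof}
We have $\E\Phi(t)=e^{\bar At}$, which gives the last sentence and shows that $\Rc$ is invariant under $e^{\bar A\ell}$. Choose $\ell$ so small that $\bar A\ell$ is given by the logarithmic series in $e^{\bar A\ell}-I$. Then $\Rc$ is $\bar A$-invariant, so $\Rc=\R^n$. By Lemma~\ref{lem:est}e) and the independence of the cycles, (\ref{eq:mean}) is equivalent to $\sup_t\E\|\Phi(t)\|<\infty$. Theorem~\ref{thm:mean} applies.
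\end{IEEEproof}

The case $\lambda=0$ bears on stabilization by noise \cite{mao}. Under the hypotheses of Corollary~\ref{cor:poi}, an equilibrium whose linearized drift is unstable, and which owes its stability to It\^o noise, is never iISS, however strong the noise is.

As an example, consider Poisson impulses of rate $\lambda$ and
\begin{equation}\label{eq:ex}
 \dot x=x-x^3+u,\qquad x(t)=\tfrac12x(t^-)\ \text{ for }t\in\sigma .
\end{equation}
Here $\Phi(t)=e^t2^{-n_t}$ and $\E\Phi(t)=e^{(1-\lambda/2)t}$. Along every path,
\begin{align}
 |x(t)|&\le\max\{1,|x_0|\}+\int_0^t|u(s)|\,ds,\notag\\
 |x(t)|&\le\Phi(t)|x_0|+\int_0^t\frac{\Phi(t)}{\Phi(s)}|u(s)|\,ds.\label{eq:voc}
\end{align}
For all $\lambda>1/\log2\approx1.44$, the system thus satisfies A2) and is 0-GAS and UBEBS. By Corollary~\ref{cor:poi}, in this range it is iISS if and only if $\lambda\ge2$. A mean-square test on the linearization would ask for $\lambda\ge8/3$.

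For $1/\log2<\lambda<2$, even a deterministic input prevents convergence. By Lemma~\ref{lem:nec} and symmetry, there are $\mu,\eps>0$ for which the probability $\pi(\Delta)$ in (\ref{eq:pulse}) has $\pi(\Delta)/\Delta$ unbounded. Choose $\Delta_j$ with $\sum_j\Delta_j$ as small as desired and $\sum_j\pi(\Delta_j)=\infty$. Let $x_0=0$, and let $u=\mu$ on disjoint intervals $[t_j,t_j+\Delta_j)$ and $u=0$ elsewhere. System (\ref{eq:ex}) is order preserving, so $x$ dominates the response from zero to the pulse $(\mu,\Delta_j)$ started at $t_j$. If $t_{j+1}-t_j$ is large enough, that response exceeds $\eps$ before $t_{j+1}$ with probability at least $\pi(\Delta_j)/2$. These events are independent, so $\limsup_{t\to\infty}x(t)\ge\eps$ a.s.

Fixed-time estimates do not detect this. By time reversal, $\sup_{s\le t}\Phi(t)/\Phi(s)$ has the law of $\sup_{s\le t}\Phi(s)$, which is bounded in probability uniformly in $t$. By (\ref{eq:voc}), for deterministic inputs the iISS bound therefore holds with high probability at each fixed time whenever $\lambda>1/\log2$.

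\section{Conclusions}

With random impulses or multiplicative noise, 0-GAS and UBEBS no longer imply iISS along sample paths. For systems that are fully actuated at the origin, the missing property is the existence of Lipschitz barriers. For smooth systems satisfying A2) and A3), it is boundedness of the first moment of the linearization. The necessity proofs repeat one experiment many times and hence use time invariance, so our results do not contain the time-varying theorem of \cite{source}. Inputs that enter the diffusion coefficient are not covered.

\appendix

\subsection{Proof of Lemma~\ref{lem:est}}

We use a standard Gronwall-type estimate. Let $D$ and $Q$ be adapted and right-continuous with left limits, and let
\begin{equation*}
 D(t)=Q(t)+\int_0^ta_1\,ds+\int_0^ta_2\,dW+\sum_{\tau\in\sigma\cap(0,t]}a_3(\tau),
\end{equation*}
where $|a_1|,|a_2|\le L|D|$ and $|a_3(\tau)|\le L|D(\tau^-)|$. Then, for $q\ge1$,
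\begin{equation}\label{eq:gron}
 \E(D_k^*)^q\le C_{q,k,L}\,\E(Q_k^*)^q .
\end{equation}

To verify this, stop when $|D|$ first reaches a large level, take suprema strictly before that time, and let the level tend to infinity at the end. Consider an interval of length at most $T$ that starts at a stopping time. By the Burkholder--Davis--Gundy (BDG) inequality, the suprema of the increments of the two integrals have $L^q$ norm at most $C(T+\sqrt T)$ times that of $\sup|D|$ over the interval. In case (P) the sum obeys the same bound with the factor $C(T+T^{1/q})$. This follows from the moment inequality $\E(\int X\,dn)^q\le C\,\E[\int X^qds+(\int X\,ds)^q]$ for predictable $X\ge0$. For small $T$ these terms are absorbed, and (\ref{eq:gron}) follows after a bounded number of steps. In case (R), argue in this way between consecutive impulses, and use $|D(\tau)|\le(1+L)|D(\tau^-)|+2Q_k^*$ at each of the boundedly many impulses.

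For a), take $D=z$ and $Q=\xi$. For c), take $D=x-x'$ and $Q=\xi-\xi'$. For b), take $D=x-z$ and let $Q$ collect the terms $f(x,u)-f(x,0)$ and $g(x,u)-g(x,0)$, so that $Q_k^*\le C\|w\|_{s_k}$ by (\ref{eq:nu}).

For e), the first assertion follows with $D=\Phi\xi$ and $Q=\xi$. Next take $D=z-\Phi\xi$, and let $Q$ collect the linearization errors of $f,g,h$, which are at most $C|z|^2$. By BDG, the Cauchy--Schwarz inequality and a), $\E(Q_1^*)^2\le C\E[(1+n_{s_1})^2(z_1^*)^4]\le C|\xi|^4$.

For d), let $J(t)=(\Delta-t\wedge\Delta\wedge\vartheta)b$ and $D=x+J-y$, so that $D(0)=0$. Let $a_1,a_2,a_3$ be the differences between the zero-input coefficients evaluated at $x+J$ and at $y$. Then $Q$ consists of
\begin{equation*}
 \int_0^{t\wedge\Delta\wedge\vartheta}\big[f(x,\mu)-f(x,0)-b\big]\,ds
\end{equation*}
and of drift, diffusion and jump terms whose coefficients are at most $C|J|$. The displayed term is at most $C\Delta x_1^*$, and $\E x_1^*\le C(|\xi|+\Delta)$ by a) and b). Moreover, $|J|\le\Delta|b|$. On $\{\vartheta\ge\Delta\}$, $J$ vanishes from time $\Delta$ on, in particular at $s_1$ and at all impulse times. By BDG, the other terms contribute to $\E Q_1^*$ at most
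\begin{equation*}
 C\Delta\Big(\sqrt\Delta+\E\big[(1+n_{s_1})\one\{\vartheta<\Delta\}\big]\Big)\le C\Delta^{3/2},
\end{equation*}
where we used the Cauchy--Schwarz inequality and (\ref{eq:theta}). Also, $\E|J(s_1)|\le C\Delta^2$. By (\ref{eq:gron}) with $q=1$, the variable $\Xi:=D_1^*+|J(s_1)|$ has the required properties.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:epsdel}}

We follow the outline of the deterministic argument in \cite{source}: the state first comes close to the origin, and the stability bound is restarted there.

\emph{Claim.} Given $r,a,d,\eta>0$, there is $T$ with the following property. If $|x_0|\le r$ and $\|w\|\le a$ a.s., then with probability at least $1-\eta$ some $s_k\le T$ has $|x(s_k)|\le d$.

By UBEBS, choose $r'$ such that $\P(x^*>r')\le\eta/2$ for all such solutions. By 0-GAS, there are $R\ge1$ and $l$ such that every zero-input solution from $B_{r'}$ satisfies $z^*\le R-d$ and $|z(s_l)|\le d/2$ with probability at least $1/2$. Lemma~\ref{lem:est}b) for the $R$-truncated system and Markov's inequality give, for all initial states in $B_{r'}$ and all inputs,
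\begin{equation*}
 \P(|x(s_l)|\le d)\ge\tfrac12-C\E\|w\|_{s_l}.
\end{equation*}
Let $\kappa$ be the first $i\ge0$ with $|x(s_{il})|\notin(d,r']$. By regeneration,
\begin{equation*}
 \P(\kappa=i+1)\ge\tfrac12\P(\kappa>i)-C\E\big[\|w\|_{s_{(i+1)l}}-\|w\|_{s_{il}}\big].
\end{equation*}
Summing over $i$ yields $\E\kappa\le2(1+Ca)$. The cycle lengths are bounded, so Markov's inequality proves the claim.

Now fix $\eta>0$ and let $\eta_j=2^{-|j|}\eta/9$ for $j\in\mathbb Z$. Using (\ref{eq:small}) for $j<0$ and UBEBS for $j\ge0$, choose increasing positive sequences $a_j$ and $c_j$, both tending to $0$ as $j\to-\infty$ and to $\infty$ as $j\to\infty$, such that
\begin{equation}\label{eq:levels}
 |x_0|\le a_j,\ \ \|w\|\le a_j\text{ a.s.}\quad\Rightarrow\quad\P(x^*>c_j)\le\eta_j .
\end{equation}
Let $T_{r,j}$ be given by the claim for $(r,a_j,a_j,\eta_j)$, chosen nondecreasing in $r\ge0$.

Let $x_0$ and $u$ be arbitrary and put $r=|x_0|$. The input $u(t)\one\{\|w\|_t\le a_j\}$ has energy at most $a_j$, and it generates the same solution as $u$ as long as $\|w\|_t\le a_j$. To this input apply the claim, then (\ref{eq:levels}) at the first regeneration time with $|x|\le a_j$, and also (\ref{eq:levels}) at time $0$ if $r\le a_j$. Outside an event of probability at most $3\sum_j\eta_j=\eta$, we obtain for all $j$ and $t$ that
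\begin{equation*}
 \|w\|_t\le a_j\text{ and }(r\le a_j\text{ or }t\ge T_{r,j})\ \Rightarrow\ |x(t)|\le c_j .
\end{equation*}
Consequently $|x(t)|\le\max\{\beta_0(r,t),\gamma_0(\|w\|_t)\}$, where
\begin{align*}
 \gamma_0(a)&:=\inf\{c_j:a\le a_j\},\\
 \beta_0(r,t)&:=\inf\{c_i:\text{for all }j\ge i,\ r\le a_j\text{ or }t\ge T_{r,j}\}.
\end{align*}
The function $\gamma_0$ is nondecreasing and tends to zero at zero. The function $\beta_0$ is nondecreasing in $r$, nonincreasing in $t$ and at most $\gamma_0(r)$. It tends to zero as $t\to\infty$, because for each $i$ only finitely many $j\ge i$ have $a_j<r$.

Averaging $\gamma_0$ over $[a,2a]$ and adding $a$ gives a majorant $\gamma\in\Ki$. Set $\beta_0(r,t)=\beta_0(r,0)$ for $t<0$. Averaging $\beta_0$ over $[r,2r]\times[t-1,t]$ and adding $re^{-t}$ gives a majorant $\beta_1\in\KL$. The iISS bound holds with $\alpha=\gamma^{-1}$ and $\beta=\alpha\circ\beta_1$.\hfill$\blacksquare$

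\end{document}
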